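# Remote State Estimation with Low-Order Sensors over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote estimation of a linear plant over a finite-state Markov fading channel with transition matrix $M$ and diagonal matrix $D$ of packet drop probabilities. Liu et al. proved that a smart sensor, which runs a Kalman filter, gives mean-square stability exactly when $\rho^2(A)\rho(DM)<1$. They suggested that the filter may be unnecessary. We determine how far it can be reduced, for linear sensors with $k$ internal states and no feedback. If $M$ is reversible with nonnegative eigenvalues and $k<n$, time-invariant sensors suffice for all plants of order at most $n$ and spectral radius at most $r$ if and only if $r^{2n}\rho((DM)^{k+1}M^{n-k-1})<1$. For i.i.d. drops of probability $d$, $1\le k\le n-2$, and a sensor period $L\ge n^2$ divisible by $n$, the exact condition is $r^2d^{1-\kappa/L}<1$, where $\kappa=\max_{j\ge1}j(n-1-jk)$. When all drop probabilities are positive and $D\ne I$, no fixed period recovers the smart sensor's stability region with fewer than $n-1$ states. In contrast, an explicit aperiodic sensor with one state and scalar packets recovers that region over every ergodic channel, under a nonresonance condition that holds for every rational $A$.

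## I. Introduction

### A. Motivation

A smart sensor for a plant of order $n$ maintains and transmits an $n$-dimensional state estimate. Liu, Quevedo, Li, Johansson and Vucetic [1] showed that, over a Markov fading channel, the remote estimation error is then mean-square stable if and only if

$$\rho^2(A)\rho(DM)<1. \tag{1}$$

No sensor can enlarge this region. Their theorem could instead be improved by obtaining (1) with a simpler sensor. Guided by simulations, they hypothesized that a conventional sensor, which has no memory and forwards raw measurements, has the same stability condition.

These two sensors are the ends of a scale, with $n$ and $0$ internal states. We ask what stability region can be guaranteed with $k$ states.

### B. Related Works

In the **conventional sensor scenario**, a critical drop probability was established in [2]. It can be smaller than $\rho^{-2}(A)$ when two eigenvalues have a root of unity as their ratio [3], [4]. The hypothesis of [1] therefore cannot hold for all plants. Park and Sahai [5] characterized the i.i.d. threshold through such eigenvalue cycles and showed that nonuniform sampling can break them. For finite-state Markov channels, [6], [7] express the threshold of a given plant through the probability of losing observability. We borrow both the cyclic obstruction and this viewpoint.

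In the **smart sensor scenario**, the i.i.d. case of (1) is due to Schenato [8]. Intermediate schemes send a buffer of measurements [9], a combination of two consecutive measurements [10], or time-varying combinations of a window of measurements [11], [12]. With long enough windows, the coders of [11], [12] approach or attain the best threshold. These works analyze particular schemes. We know of no earlier converse that covers all linear sensors of a given order, and no scheme that attains (1) in every dimension with one state.

### C. Contributions

1. We find the exact worst-case stability condition for time-invariant sensors of each order, over reversible channels with nonnegative eigenvalues. The converse holds for every channel. For conventional sensors, the exact condition is obtained for all reversible channels.
2. We find the exact tradeoff between order and period, for i.i.d. drops and periods $L\ge n^2$ divisible by $n$.
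3. We construct an aperiodic sensor of order one that attains (1) over every ergodic channel, under a nonresonance condition. For i.i.d. drops, we also show that a low order has an unavoidable cost in mean-square error (MSE).

### D. Outline and Notations

Section II gives the model and Section III the results. Section IV states the lemmas, which are proved in the appendices. Section V proves the theorems, Section VI evaluates them, and Section VII concludes.

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the spectral norm, $\mathbf 1$ for the all-ones vector, and $\mathrm i=\sqrt{-1}$. The $i$th row of $C$ is $C_{(i)}$. Intervals of slots contain integers only.

## II. System Model

### A. Process Model and Linear Sensor

The plant is

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t\in\mathbb R^m .$$

Here $x_0$ and all $w_t,v_t$ are independent zero-mean Gaussian vectors, and the noises have covariances $W$ and $V$. As in [1], $(A,C)$ is observable and $(A,\sqrt W)$ is controllable. For $r>1$, let $\mathcal P(n,r)$ be the class of these plants with order at most $n$, any $m$, and $\rho(A)\le r$.

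The *cyclic plant* of order $n$ has $W=I$, $V=1$, and $A$ equal to $r$ times a cyclic permutation matrix, with

$$CA^tx=r^t\,x(t\bmod n),\qquad x=(x(0),\dots,x(n-1))^\top .$$

A *sensor of order $k$* has a state $s_t\in\mathbb R^k$, with $s_0=0$, and transmits $z_t$ in slot $t$:

$$s_{t+1}=F_ts_t+G_ty_t,\qquad z_t=H_t\begin{bmatrix}s_t\\ y_t\end{bmatrix}. \tag{2}$$

The gains are deterministic and may be designed for the plant and the channel law. Packets are real vectors of any fixed length. The sensor has *period $L$* if its gains do, and is *time-invariant* if $L=1$. The conventional sensor has order $0$. The steady-state Kalman filter is time-invariant of order $n$.

### B. Wireless Channel

The channel state is a stationary, irreducible, aperiodic Markov chain, independent of the plant. It has row-stochastic transition matrix $M$ and stationary distribution $\pi$. In state $i$, the packet is dropped with probability $d_i$, independently given the states. Put

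$$D=\operatorname{diag}\{d_i\},\qquad \mu=\rho(DM),\qquad \pi_*=\min_i\pi_i .$$

Given an interval of slots and a subset $\mathcal B$, let $Y_{\mathcal B}$ be the ordered product with a factor $M$ for each slot in $\mathcal B$ and $DM$ for each other slot. Then

$$\mathsf{Prob}[\text{all slots outside }\mathcal B\text{ are dropped}]=\pi^\top Y_{\mathcal B}\mathbf 1 . \tag{3}$$

The channel is *reversible* if $S=\operatorname{diag}(\pi)^{1/2}M\operatorname{diag}(\pi)^{-1/2}$ is symmetric. It is *positive reversible* if also $S\succeq0$. Every two-state channel is reversible. Positive reversible channels include i.i.d. drops and birth–death fading models whose self-transition probabilities are at least $1/2$.

### C. Remote Estimation and Stability Criteria

The estimate $\hat x_t$ is the conditional mean of $x_t$ given the channel history and the packets delivered before slot $t$. The system is *stable* if

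$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E|x_t-\hat x_t|^2<\infty .$$

A class of sensors *covers* $\mathcal P(n,r)$ if each plant in $\mathcal P(n,r)$ gives a stable system with some sensor of the class.

## III. Main Results

### A. The Necessary and Sufficient Stability Conditions

**Theorem 1.** Let $r>1$ and $0\le k\le n-1$.

(i) Over a positive reversible channel, time-invariant sensors of order $k$ cover $\mathcal P(n,r)$ if and only if

$$r^{2n}\rho\big((DM)^{k+1}M^{n-k-1}\big)<1. \tag{4}$$

This condition is necessary over every channel.

(ii) Over a reversible channel, the conventional sensor covers $\mathcal P(n,r)$ if and only if $r^{2g}\rho(DM^g)<1$ for $g=1,\dots,n$.

The matrix in (4) describes the outages of a link that is used in $k+1$ consecutive slots out of every $n$. For i.i.d. drops, (4) reads $d<r^{-2n/(k+1)}$, and the case $k=0$ is consistent with [5].

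**Theorem 2.** Let $r>1$, $1\le k\le n-2$ and $L\ge n^2$, and put

$$\kappa=\max_{j\in\mathbb N}\ j(n-1-jk).$$

(i) Over a positive reversible channel, sensors of order $k$ and period $L$ cover $\mathcal P(n,r)$ if $r^2\mu^{1-\kappa/L}<1$.

(ii) If drops are i.i.d. with probability $d$ and $n$ divides $L$, they cover $\mathcal P(n,r)$ if and only if $r^2d^{1-\kappa/L}<1$.

The number $\kappa$ counts the slots per period in which an unstable trajectory can stay invisible. It equals $\lfloor(n-1)^2/4\rfloor$ for $k=1$, and is about $n^2/(4k)$ when $k\ll n$.

**Corollary 1.** Suppose all $d_i>0$ and $D\ne I$. Fix $n\ge2$ and $L\ge1$. Sensors of order $k$ and period $L$ cover $\mathcal P(n,r)$ for every $r>1$ with $r^2\mu<1$ if and only if $k\ge n-1$.

The answer changes once periodicity is dropped. Call $\omega\in\mathbb R$ *nonresonant* for $A$ if

$$(\zeta/\zeta')^g\ne e^{\mathrm ih\omega}$$

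for all integers $g\ge1$, $h\ne0$ and all eigenvalues $\zeta,\zeta'$ of modulus at least one. This excludes countably many $\omega$. If $A$ has algebraic entries, then $\omega=1$ is nonresonant, because $e^{\mathrm ih}$ is transcendental.

**Theorem 3.** Consider a plant of order at most $n$ with $\rho(A)\ge1$, and let $\omega$ be nonresonant. Put $\mathcal J_i=\{(i-1)n+1,\dots,in\}$. Use the order-one sensor

$$z_t=\tfrac12z_{t-1}+\sum_{i=1}^m\Big(\sum_{j\in\mathcal J_i}\cos j\omega t\Big)y_t(i),\qquad z_{-1}=0. \tag{5}$$

Over every channel of Section II-B, the system is stable if and only if (1) holds.

With $\omega=1$, a single sensor serves all rational plants of order at most $n$ with $m$ outputs. It needs neither the plant matrices nor the channel law. Order zero cannot do this, whatever its gains, since its packet is a function of $y_t$ and Corollary 1 applies.

**Remark 1.** Reversibility cannot be dropped from Theorem 1(ii). Let $D=\operatorname{diag}\{1,1,0\}$, and let a positive stochastic matrix $M$ tend to a 3-cycle. Then $\rho(DM)$ and $\rho(DM^2)$ tend to $0$, while $\rho(M(DM)^2)\to1$. Take $A$ to be $r$ times the rotation by $2\pi/3$, with $C=[1\ \ 0]$ and $W=I$. Lemma 2 below, with $L=3$, $x=(0,1)^\top$ and $\mathcal B=\{0\}$, shows that this second-order plant is eventually unstable.

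### B. Lower Bounds of the Estimation Error

The converse in Theorem 1 uses the cyclic plant, but its effect extends to nearby plants.

**Proposition 1.** Suppose the left side of (4) exceeds one. Then there are $c,\gamma>0$ with the following property. If the matrix $A$ of the cyclic plant is perturbed by at most $\epsilon>0$ in norm, every time-invariant sensor of order $k$ has $J\ge c\epsilon^{-\gamma}$.

Aperiodic gains restore the stability region, but they cannot restore the smart sensor's MSE.

**Proposition 2.** Let drops be i.i.d. with probability $d\in(0,1)$, let $1\le k\le n-2$, and let $\epsilon=1-r^2d>0$. On the cyclic plant, every sensor of order $k$, with arbitrary time-varying gains, has

$$J\ge c(n,d)\,\epsilon^{-\lceil(n-1)/k\rceil},\qquad c(n,d)>0 .$$

The smart sensor has $J=O(1/\epsilon)$ on this plant as $\epsilon\to0$ with $d$ fixed. Both propositions are proved in Appendix B.

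## IV. Analysis of the Average Estimation MSE

### A. Blind-Slot Analysis

Let $\mathcal U$ be the invariant subspace of $A$ for the eigenvalues of modulus at least one. Negative powers of $A$ are taken on $\mathcal U$, where they grow at most polynomially.

Call a sensor *regular* if its gains are defined and bounded for $t\in\mathbb Z$, and $\|F_{t-1}\cdots F_\tau\|$ decays exponentially in $t-\tau$, uniformly. All sensors that we construct are regular. For $x\in\mathcal U$, drive such a sensor from time $-\infty$ with $\bar y_t=CA^tx$. Denote its response by $\bar s_t$ and $\bar z_t$, and write

$$\bar z_t=\Gamma_tA^tx$$

for a linear map $\Gamma_t$ on $\mathcal U$. Slot $t$ is *blind for $x$* if $\bar z_t=0$.

**Lemma 1.** Consider a plant in $\mathcal P(n,r)$ and a regular sensor. Either of the following conditions implies stability.

(i) There are $N,K,\beta$ with $r^{2N}\beta<\pi_*$ such that, in each block $[iN,(i+1)N)$, the following holds with probability at least $1-\beta$. The stack of the maps $\Gamma_tA^{t-iN}$ over delivered slots has a left inverse of norm at most $K$.

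(ii) The sensor is periodic, and there are $K,\lambda$ with $r^2\lambda<1$ and the following property. For every nonzero $x\in\mathcal U$ and every interval of $N$ slots, all its slots that are not blind for $x$ are dropped with probability at most $K\lambda^N$.

The next two lemmas need no regularity.

**Lemma 2.** Let $A/r$ be orthogonal, $A^L=r^LI$ and $W=I$, and let the sensor have period $L$. Suppose that, for a unit vector $x$, the response to $y_t=CA^tx$ from $s_0=0$ satisfies

$$s_L=0,\qquad (s_t,y_t)=0\ \text{ for }t\in\mathcal B\subseteq[0,L).$$

If $r^{2L}\rho(Y_{\mathcal B})\ge1$, then $J=\infty$.

**Lemma 3.** Let $n$ divide $L$, let $1\le j\le L/n$, and suppose $l=n-1-jk\ge0$. For the cyclic plant and every sensor of order $k$ and period $L$, the hypothesis of Lemma 2 on $x$ holds with

$$Y_{\mathcal B}=\big[M^l(DM)^{n-l}\big]^j(DM)^{L-jn}.$$

### B. Norm Bounds of Matrix Products

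For a positive reversible channel, put $X=S^{1/2}DS^{1/2}$. Then $0\preceq X\preceq S$, $\|X\|=\mu$ and $\|S\|=1$. Since $S^{1/2}\sqrt\pi=\sqrt\pi$, (3) becomes

$$\pi^\top Y_{\mathcal B}\mathbf 1=\sqrt\pi^{\,\top}\Big(\prod_tZ_t\Big)\sqrt\pi,\qquad Z_t=\begin{cases}S,&t\in\mathcal B,\\X,&t\notin\mathcal B.\end{cases} \tag{6}$$

For real $a>0$ and $b\ge0$, define

$$f(a,b)=\|X^{a/2}S^bX^{a/2}\|^{1/(a+b)} .$$

Then $f(a,0)=\mu$. For integers $a,b$, we have $f(a,b)^{a+b}=\rho((DM)^aM^b)$.

**Lemma 4.** If $0<a'\le a$ and $0\le b'/a'\le b/a$, then $f(a',b')\le f(a,b)$.

## V. Proof of the Main Results

In the sufficiency proofs, the case $\mathcal U=\{0\}$ is trivial and is excluded. A rate $\lambda=0$ may be replaced by a small positive number.

### A. Proof of Theorem 1

*Necessity.* A time-invariant sensor has period $n$. Lemmas 2 and 3 with $L=n$ and $j=1$ give (4). For (ii), apply this with $k=0$ to the cyclic plants of orders $g=1,\dots,n$.

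*Sufficiency in (i).* We first divide the $k$ states among the outputs. Put $\mathcal U_0=\mathcal U$ and

$$\mathcal U_i=\{x\in\mathcal U_{i-1}:C_{(i)}A^tx=0\ \text{for all }t\},\qquad \nu_i=\dim\mathcal U_{i-1}-\dim\mathcal U_i .$$

These subspaces are invariant. Observability gives $\mathcal U_m=\{0\}$, and $\sum_i\nu_i\le n$.

For each $i$ with $\nu_i>0$, let the packet contain the latest

$$a_i=\lceil(k+1)\nu_i/n\rceil$$

samples of output $i$. This needs $\sum_i(a_i-1)<k+1$ states, hence at most $k$. Moreover,

$$a_i\le\min\{k+1,\nu_i\},\qquad \frac{\nu_i-a_i}{a_i}\le\frac{n-k-1}{k+1}. \tag{7}$$

A nonzero $x\in\mathcal U$ lies in some $\mathcal U_{i-1}\setminus\mathcal U_i$. The sequence $C_{(i)}A^tx$ is then a nonzero output of an invertible observable system of order $\nu_i$. It cannot vanish at $\nu_i$ consecutive times. If it is nonzero at $\tau$, no slot of $[\tau,\tau+a_i)$ is blind.

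Take an interval of $N>3n$ slots. Let $\tau_1<\dots<\tau_q$ be the nonzero times for which $[\tau,\tau+a_i)$ lies inside it. Their successive gaps are at most $\nu_i$, and $\tau_q-\tau_1\ge N-3n$.

Require drops only on these $q$ subintervals. From $\tau_1$ to $\tau_q+a_i-1$, the product in (6) is

$$X^{a_i/2}\,Q_{\tau_2-\tau_1}\cdots Q_{\tau_q-\tau_{q-1}}\,X^{a_i/2},\qquad Q_g=\begin{cases}X^g,&g\le a_i,\\X^{a_i/2}S^{g-a_i}X^{a_i/2},&g>a_i.\end{cases}$$

Let $\lambda=f(k+1,n-k-1)\le1$. By (7) and Lemma 4, $\|Q_g\|\le\lambda^g$ for $g\le\nu_i$. The probability is therefore at most $\lambda^{N-3n}$. Condition (4) says that $r^2\lambda<1$, so Lemma 1(ii) applies.

*Sufficiency in (ii).* For nonzero $x\in\mathcal U$, the gaps $g_1,g_2,\dots$ between times with $CA^tx\ne0$ are at most $n$. By (3), the probability that all these slots in an interval of length $N$ are dropped is at most

$$\prod_h\|D^{1/2}S^{g_h}D^{1/2}\|=\prod_h\rho(DM^{g_h})\le\lambda^{N-2n},$$

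where $\lambda=\max_{g\le n}\rho(DM^g)^{1/g}$. The equality uses the symmetry of $S$. Lemma 1(ii) applies again. ∎

### B. Proof of Theorem 2

*Necessity in (ii).* Take $j$ attaining $\kappa$. Then $j\le n\le L/n$, and Lemma 3 gives $Y_{\mathcal B}=d^{L-\kappa}$. Apply Lemma 2.

*Sufficiency.* Use $k$ separate accumulators and send everything:

$$s_{t+1}(c)=\alpha_cs_t(c)+\theta_{c,t}^\top y_t\quad(1\le c\le k),\qquad z_t=(s_t,y_t).$$

Here $\alpha_c\in(0,1)$ and $\theta_{c,t+L}=\theta_{c,t}\in\mathbb R^m$. The parameter space has dimension $p=k(1+mL)$.

A *run* of a nonzero $x\in\mathcal U$ is a maximal interval of blind slots. We use two facts.

* Requiring $\bar y$ to vanish on $l$ given consecutive slots leaves a subspace of dimension at most $\max\{n-l,0\}$. Indeed, the kernels of the partial observability matrices decrease strictly until they reach zero. In particular, runs are shorter than $n$.
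* If a run starts at $b$, then $\bar y_{b-1}\ne0$. Otherwise $\bar s_b=0$ would force $\bar s_{b-1}=0$, and slot $b-1$ would be blind.

We claim that almost every parameter choice has the following property: for every nonzero $x\in\mathcal U$, the runs starting in any $L$ consecutive slots have total length at most $\kappa$.

Fix disjoint finite intervals with starting points $b_1<\dots<b_j<b_1+L$. There are countably many such configurations. Let $\mathcal V\subseteq\mathcal U$ be the subspace on which $\bar y$ vanishes on all these intervals, and put $v=\dim\mathcal V$.

Fix a unit vector $x\in\mathcal V$ with $\bar y_{b_i-1}\ne0$ for all $i$. Consider one accumulator, with parameters $(\alpha,\theta)$. Its equations $\bar s_{b_1}=\dots=\bar s_{b_j}=0$ are equivalent to

$$\sum_{\tau=b_{i-1}}^{b_i-1}\alpha^{b_i-1-\tau}\theta_\tau^\top\bar y_\tau=0\qquad(2\le i\le j) \tag{8}$$

together with

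$$\sum_{\tau=b_1-L}^{b_1-1}\alpha^{b_1-1-\tau}\theta_\tau^\top C(I-\alpha^LA^{-L})^{-1}A^\tau x=0 . \tag{9}$$

For every $\alpha\in(0,1)$, the equations (8) are nontrivial and linear in $\theta$. They involve disjoint sets of phases modulo $L$, so they are independent. None involves the phase $b_1-1$.

In (9), the coefficient of $\theta_{b_1-1}$ is a rational function of $\alpha$ whose value at $0$ is $\bar y_{b_1-1}\ne0$. Thus all $j$ equations are independent for all but finitely many $\alpha$. At each exceptional $\alpha$, the $j-1$ equations (8) remain independent. In both cases, the solutions $(\alpha,\theta)$ have codimension at least $j$.

The accumulators have separate parameters. For this $x$, the parameters that solve all their equations therefore have dimension at most $p-jk$.

The set of pairs consisting of such an $x$ and a solving parameter is semialgebraic. We use two standard facts [13, Ch. 4]. The dimension of a semialgebraic set is at most that of a projection plus the largest fiber dimension, and projection does not increase dimension. Hence the parameters that solve the equations for some such $x$ have dimension at most

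$$(v-1)+p-jk .$$

If $v\le jk$, they form a null set. Choose parameters outside all these null sets.

Whenever $j$ runs start within $L$ consecutive slots, we now have $v\ge jk+1$. Each run has length at most $n-v$. Their total length is at most $j(n-1-jk)\le\kappa$, which proves the claim.

An interval of $N$ slots thus has at most $\kappa(N/L+1)+n$ blind slots. By (6), its other slots are all dropped with probability at most $K\lambda^N$, where $\lambda=\mu^{1-\kappa/L}$. Lemma 1(ii) completes the proof. ∎

### C. Proof of Corollary 1

For $k=n-1$, the sensor of Section V-A has $a_i=\nu_i$, so no slot is blind. Lemma 1(ii) then holds over any channel, for every $\lambda\in(\mu,r^{-2})$.

For $k\le n-2$, apply Lemma 3 with period $nL$ and $j=1$. It gives $Y=M^l(DM)^{nL-l}$ with $l\ge1$. We have $Y\ge(DM)^{nL}$ entrywise, and the two matrices differ because $D\ne I$ and $DM$ has no zero row. Since $DM$ is primitive, the Perron–Frobenius theorem gives $\rho(Y)>\mu^{nL}$.

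Some $r>1$ therefore satisfies both $r^2\mu<1$ and $r^{2nL}\rho(Y)\ge1$. Lemma 2 shows that the cyclic plant is not covered. ∎

### D. Proof of Theorem 3

*Necessity.* This is the converse of [1], and it applies to every sensor. If the last $h$ packets are dropped, the data are independent of $w_{t-1-h}$. Hence

$$\mathsf E|x_t-\hat x_t|^2\ge\pi_*\sum_{h<t}\mu^h\operatorname{Tr}\big(A^hW(A^h)^\top\big).$$

By controllability, $n$ consecutive traces starting at $h$ sum to at least $c\rho^{2h}(A)$ for some $c>0$. The series diverges if (1) fails.

*Sufficiency.* Put $\xi_j=\frac12e^{-\mathrm ij\omega}$. Summing the geometric series in (5) gives $\Gamma_t=\Gamma(\omega t)$, where

$$\Gamma(\phi)=\frac12\sum_{i=1}^m\ \sum_{j\in\pm\mathcal J_i}e^{\mathrm ij\phi}\,C_{(i)}(I-\xi_jA^{-1})^{-1}.$$

We claim that, for any $\phi$ and any nonzero $x\in\mathcal U$, the sequence $u(t)=\Gamma(\phi+\omega t)A^tx$ cannot vanish on an arithmetic progression of length $2mn^2$.

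Suppose that $u(t_0+gq)=0$ for $0\le q<2mn^2$. As a sequence in $q$, it is a sum of $2mn$ terms indexed by $j$. Term $j$ satisfies the recurrence given by the characteristic polynomial of $e^{\mathrm ijg\omega}A^g|_{\mathcal U}$.

The sum satisfies the product recurrence, of order at most $2mn^2$, so it vanishes for all $q\ge0$. Nonresonance makes the polynomials pairwise coprime, so each term vanishes separately. At $q=0$, this gives

$$C_{(i)}(I-\xi_jA^{-1})^{-1}A^{t_0}x=0\qquad(j\in\pm\mathcal J_i).$$

The $\xi_j$ are distinct, again by nonresonance. The rational function $\xi\mapsto C_{(i)}(I-\xi A^{-1})^{-1}A^{t_0}x$ has a numerator of degree less than $n$ and has $2n$ zeros. It is therefore identically zero. Its Taylor coefficients give $CA^{t_0-h}x=0$ for all $h\ge0$, which contradicts observability. This proves the claim.

Choose $r>1$ with $r\ge\rho(A)$ and $r^2\mu<1$. Put $D_\sigma=D+\sigma(I-D)$. By continuity of the spectral radius, there are $\sigma,\eta\in(0,1)$ with

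$$r^2\sigma^{-\eta}\rho(D_\sigma M)<1 .$$

By Markov's inequality, a block of $N$ slots has fewer than $\eta N$ deliveries with probability at most

$$\beta_N=\sigma^{-\eta N}\pi^\top(D_\sigma M)^N\mathbf 1 .$$

Thus $r^{2N}\beta_N\to0$.

Szemerédi's theorem [14] states that, for fixed $\eta$ and $\ell$ and all large $N$, every subset of $[0,N)$ with at least $\eta N$ elements contains an $\ell$-term progression. Fix such an $N$ for $\ell=2mn^2$, with $r^{2N}\beta_N<\pi_*$.

By the claim, the stack of $\Gamma(\phi+\omega t)A^t$ over any such subset is injective for every $\phi$. There are finitely many subsets, and $\phi$ ranges over a circle. The smallest singular values therefore have a common positive lower bound. Lemma 1(i) gives stability. ∎

## VI. Numerical Results

Take $n=4$ and $r=1.15$, the order and spectral radius of the example in [1]. The table gives the critical i.i.d. drop probability for the whole class $\mathcal P(4,1.15)$, computed from the theorems.

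| Sensor | Critical $d$ |
|---|---|
| Conventional | 0.327 |
| Time-invariant, order 1 | 0.572 |
| Time-invariant, order 2 | 0.689 |
| Period 16, order 1 | 0.727 |
| Sensor (5) with nonresonant $\omega$, order 1 | 0.756 |
| Smart | 0.756 |

Next take the channel of [1] with $M=\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix}$ and $D=\operatorname{diag}\{0.8,0.1\}$. Then $\rho(DM)\approx0.721$ and $\rho(DM^4)^{1/4}\approx0.872$. The smart sensor tolerates spectral radii up to about $1.177$. For fourth-order plants, the conventional sensor guarantees stability only up to about $1.071$.

## VII. Conclusions

For linear sensors without feedback, the memory needed to retain the stability region of [1] depends sharply on time variation. Under the assumptions of Corollary 1, any fixed period requires $n-1$ states. A nonresonant aperiodic sensor requires one.

We have not determined the exact time-invariant threshold outside the channels of Theorem 1. The exact periodic threshold also remains open for correlated drops, for short periods, and for periods not divisible by $n$.

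## Appendix A: Proof of Lemma 1

Let the superscript $u$ denote projection onto $\mathcal U$ along the stable invariant subspace. The stable component of $x_t$ has bounded second moment. For $0\le\tau\le t$,

$$A^{\tau-t}x_t^u=x_\tau^u+\sum_{h=\tau}^{t-1}A^{\tau-1-h}w_h^u .$$

Hence $y_\tau-CA^{\tau-t}x_t^u$ has second moment bounded by a polynomial in $t-\tau$. Setting $y_\tau=0$ for $\tau<0$, the same bound holds there, by applying $A^\tau$ to the identity at time $0$.

A regular sensor weights these differences by exponentially decaying coefficients. Therefore

$$z_t=\Gamma_tx_t^u+e_t,\qquad \sup_t\mathsf E|e_t|^2<\infty ,$$

and $e_t$ is independent of the channel.

(i) Call a block good if it has the stated left inverse. Applying that inverse estimates the state at the start of a good block with uniformly bounded MSE, conditionally on the channel.

At time $t$, propagate the estimate from the latest completed good block. Use zero if there is none. If this skips $i$ completed blocks, the conditional MSE is at most $K'\bar r^{\,2iN}$, for any fixed $\bar r>r$.

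Given the earlier channel history, a block is bad with probability at most $\beta/\pi_*$. Thus $i$ given consecutive blocks are all bad with probability at most $(\beta/\pi_*)^i$. Choose $\bar r$ with $\bar r^{\,2N}\beta<\pi_*$ and sum over $i$. The MSE is bounded uniformly in $t$, and the conditional mean does at least as well.

(ii) Let $N$ be a multiple of the period, and let packets have length $p$. Only finitely many stacks occur, so the injective ones have uniformly bounded left inverses.

A nonzero kernel of a stack is the common kernel of at most $n-1$ of the block's $pN$ rows. There are at most $(pN+1)^{n-1}$ such kernels. Fix a nonzero vector $x'$ in each. If the stack in block $i$ has that kernel, every delivered slot is blind for $A^{-iN}x'$.

We may therefore take $\beta=(pN+1)^{n-1}K\lambda^N$ in (i), with $N$ large. ∎

## Appendix B: Proofs of Lemmas 2 and 3 and Propositions 1 and 2

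*Lemma 2.* After one period, the plant state is $r^Lx$ and the sensor state is zero. The response therefore vanishes at every $t\ge0$ with $t\bmod L\in\mathcal B$.

Let $t=qL$. For $1\le i<q$, put $\chi_i=x^\top w_{t-iL-1}$. These are independent standard Gaussian variables, independent of the remaining noise components. The contribution of $\chi_i$ to $x_t$ is $r^{iL}\chi_ix$.

Let $\mathcal E_i$ be the event that every slot of $[t-iL,t)$ outside $\mathcal B$ modulo $L$ is dropped. On $\mathcal E_i$, no delivered packet depends on $\chi_i$. Conditioning on the channel and on all noise except these hidden variables gives

$$\mathsf E|x_t-\hat x_t|^2\ge\sum_{i=1}^{q-1}r^{2iL}\pi^\top Y_{\mathcal B}^i\mathbf 1\ge\pi_*\sum_{i=1}^{q-1}\big(r^{2L}\rho(Y_{\mathcal B})\big)^i .$$

This tends to infinity along the multiples of $L$, so $J=\infty$. ∎

*Lemma 3.* The vectors with $x(0)=\dots=x(l-1)=0$ form a space of dimension $n-l=jk+1$. The sensor's response is linear in $x$. Thus

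$$s_n=s_{2n}=\dots=s_{(j-1)n}=0,\qquad s_L=0$$

are $jk$ homogeneous linear equations, and they have a unit solution in this space.

For $0\le i<j$, we have $s_{in}=0$ and $y_t=0$ on $[in,in+l)$. Hence $s_t=0$ there too. Let $\mathcal B$ be the union of these intervals. ∎

*Proposition 1.* Take $x$ and $\mathcal B$ from Lemma 3 with $L=n$ and $j=1$. Put $\lambda=\rho(Y_{\mathcal B})^{1/n}$, so that $r^2\lambda>1$. Let $A'$ be the perturbed matrix.

Let $T\ge0$ be the largest multiple of $n$ with $\epsilon^2\sum_{h<T}r^{2h}\le1$. Then $r^{T+n}\ge\sqrt{r^2-1}/\epsilon$. For $t>T$ divisible by $n$, consider the following direction in the space of $(w_{t-T-1},\dots,w_{t-1})$:

$$u=\big(x,\ (A-A')x,\ (A-A')Ax,\ \dots,\ (A-A')A^{T-1}x\big).$$

We have $|u|^2\le2$. Shifting the noise by $u$ shifts the perturbed plant's state at time $t-T+h$ by exactly $A^hx$.

Write the noise as $\chi u$ plus an independent remainder, where $\operatorname{Var}\chi=|u|^{-2}\ge1/2$. As in Lemma 2, $\chi$ is hidden with probability at least $\pi_*\lambda^T$. Therefore

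$$J\ge\frac{\pi_*}{2n}(r^2\lambda)^T\ge c\epsilon^{-\gamma},\qquad \gamma=\frac{\log(r^2\lambda)}{\log r},$$

with $c$ independent of the sensor. ∎

*Proposition 2.* Put $q=\lceil(n-1)/k\rceil-1$, so that $q\ge1$ and $qk\le n-2$. For $in<t$, let $\mathcal E_i$ be the event that exactly $q$ slots of $[t-in,t)$ are delivered, all of them multiples of $n$. Then

$$\mathsf{Prob}[\mathcal E_i]\ge\binom iq(1-d)^qd^{in}.$$

On $\mathcal E_i$, consider a shift of $w_{t-in-1}$ by $x$. One linear condition on $x$ makes the output shift vanish at all multiples of $n$. A further $qk$ conditions make the sensor-state shift vanish at the delivered slots. These are at most $n-1$ conditions, so some unit direction is hidden.

Given the channel, the hidden components for different $i$ are independent. Summing as in Lemma 2 and letting $t\to\infty$ gives

$$J\ge(1-d)^q\sum_{i\ge q}\binom iq\varrho^i=\frac{(1-d)^q\varrho^q}{(1-\varrho)^{q+1}},\qquad \varrho=(1-\epsilon)^n .$$

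Finally, $\varrho\ge d^n$ and $1-\varrho\le n\epsilon$. ∎

## Appendix C: Proof of Lemma 4

Assume $X\ne0$, since the other case is trivial. We use two inequalities for positive semidefinite $P,Q$ and $0\le s\le1$ [15]:

* the Cordes inequality, $\|P^sQ^s\|\le\|PQ\|^s$;
* the Löwner–Heinz inequality, that $P\preceq Q$ implies $P^s\preceq Q^s$.

Since $f(a,b)=\|X^{a/2}S^{b/2}\|^{2/(a+b)}$, the first inequality with $s=a'/a$ gives

$$f(a',b')\le f(a,b'a/a').$$

It remains to show that $f(a,\cdot)$ is nondecreasing.

Put $\varphi(b)=\log\|X^{a/2}S^bX^{a/2}\|$. The range of $X$ lies in that of $S$. Hence $\varphi$ is a supremum of logarithms of nonnegative sums of exponentials in $b$, and it is convex on $[0,\infty)$.

Take a unit vector $v$ with $Xv=\mu v$. For $b\le1$, the Löwner–Heinz inequality gives $v^\top S^bv\ge\mu^b$. For $b\ge1$, Jensen's inequality gives $v^\top S^bv\ge(v^\top Sv)^b\ge\mu^b$. Thus

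$$\varphi(b)\ge(a+b)\log\mu,\qquad \varphi(0)=a\log\mu . \tag{10}$$

For $0<b_1<b_2$, convexity and (10) imply

$$\frac{\varphi(b_2)-\varphi(b_1)}{b_2-b_1}\ge\frac{\varphi(b_1)-\varphi(0)}{b_1}\ge\frac{\varphi(b_1)}{a+b_1}.$$

It follows that $\varphi(b_2)/(a+b_2)\ge\varphi(b_1)/(a+b_1)$. The case $b_1=0$ is (10). ∎

## References

[1] W. Liu, D. E. Quevedo, Y. Li, K. H. Johansson, and B. Vucetic, "Remote state estimation with smart sensors over Markov fading channels," arXiv:2005.07871.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, 2004.

[3] Y. Mo and B. Sinopoli, "Towards finding the critical value for Kalman filtering with intermittent observations," arXiv:1005.2442.

[4] K. You, M. Fu, and L. Xie, "Mean square stability for Kalman filtering with Markovian packet losses," *Automatica*, 2011.

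[5] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107.

[6] E. Rohr, D. Marelli, and M. Fu, "Kalman filtering with intermittent observations: On the boundedness of the expected error covariance," *IEEE Trans. Autom. Control*, 2014.

[7] D. Marelli, T. Sui, E. Rohr, and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," arXiv:1806.08098.

[8] L. Schenato, "Optimal estimation in networked control systems subject to random delay and packet drop," *IEEE Trans. Autom. Control*, 2008.

[9] M. Epstein, L. Shi, A. Tiwari, and R. M. Murray, "Probabilistic performance of state estimation across a lossy network," *Automatica*, 2008.

[10] L. He, D. Han, X. Wang, and L. Shi, "Optimal linear state estimation over a packet-dropping network using linear temporal coding," *Automatica*, 2013.

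[11] T. Sui, K. You, M. Fu, and D. Marelli, "Stability of MMSE state estimators over lossy networks using linear coding," *Automatica*, 2015.

[12] T. Sui, D. Marelli, X. Sun, and M. Fu, "Multi-sensor state estimation over lossy channels using coded measurements," arXiv:1905.11477.

[13] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[14] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arithmetica*, 1975.

[15] R. Bhatia, *Matrix Analysis*. Springer, 1997, Chs. V and IX.
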